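# Sparse Multi-Task Reinforcement Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Calandriello, Lazaric and Restelli analyzed fitted Q-iteration for $T$ Markov decision processes whose rewards and dynamics depend on the same $s$ out of $d$ features. In their bound, sharing the features saves a logarithmic factor. We show that the true saving is polynomial in $s$. With bounded features, restricted eigenvalue $\kappa$, horizon $H$ and $O(n)$ samples per task, we learn stationary policies with average squared loss
$$O\Big(\frac{H^4}{\kappa^2n}\Big(s\ell+\frac{s^2\log d}{T}\Big)\Big),$$
where $\ell$ is a logarithm that does not involve $d$, $n$ or $H$. A lower bound matches this rate up to the factor $\ell$, and up to a universal constant in a wide range of parameters. The algorithm enumerates supports. A polynomial-time algorithm attains the same rate when tasks and samples are sufficiently numerous. Under the bipartite planted clique conjecture, no polynomial-time algorithm attains it when $T=s^\tau$ with $0<\tau<2$.

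## 1 Introduction

Multi-task reinforcement learning (MTRL) tries to make up for scarce samples by solving related tasks together. In the model of Calandriello, Lazaric and Restelli [6], the tasks are related because the same $s$ features, out of a dictionary of $d$, describe all of them. Their algorithm GL-FQI runs $K$ steps of fitted Q-iteration (FQI). Each step is a Group-LASSO regression on fresh transitions from $n_0$ fixed state-action pairs per task. With $H=1/(1-\gamma)$ and $N=n_0K$ samples per task, their Theorem 2 bounds the average squared loss of the greedy policies by
$$O\Big(\frac{KH^6L^2s}{\kappa^4N}\Big(1+\frac{(\log d)^{3/2+\epsilon}}{\sqrt T}\Big)+H^6\gamma^K\Big),\tag{1}$$
with probability about $(1-(\log d)^{-\epsilon})^K$. Here $L$ bounds the Euclidean norm of the features and $\kappa$ is a restricted eigenvalue.

Later bounds remain quadratic in the number of relevant features. For one task, with trajectory data and features bounded by one, [11] bounds the squared state-value loss of LASSO-FQI by $\widetilde O(H^7s^2/(\kappa^4N))$ and proves a lower bound that scales as $H^3$. In [17] a representation is learned from source tasks, and the cost of a new task is quadratic in its dimension however many source tasks there are. Pooled-data bounds for multi-task FQI with general function classes are given in [24]. With known features and adaptively chosen queries, $\widetilde O(s^2H^3/\varepsilon^2)$ samples give an $\varepsilon$-optimal policy [14]. With offline data, a factor $H^4$ is necessary both for linear policy evaluation [9] and for policy learning with finite classes [20]. In jointly sparse regression, the benefit of additional tasks ends at $T\approx\log d$ [16, 15].

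We show that for policy learning the benefit continues until $T\approx s\log d$, up to the logarithm $\ell$, and lowers the dependence on $s$ from quadratic to nearly linear. A good policy needs only a few linear functionals of the weights to be accurate. Unbiased errors in the $s$ coordinates partly cancel in such a functional, while the biases caused by feature selection may add up. The cost of selection, however, is paid once for all tasks. The closest precedent is due to Collier and Dalalyan [8]. They found the rate $sT+s^2\log d$ for estimating the sum of the rows of a row-sparse $d\times T$ matrix in Gaussian white noise, and asked whether it can be attained efficiently. In MTRL the design is not orthogonal, the regression targets depend on the data, and the relevant functionals are unknown and differ between tasks.

Section 3 treats a single task with known support. Section 4 selects the support from all tasks and proves the main theorem, and Section 5 proves the lower bound. Section 6 studies what can be achieved in polynomial time.

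## 2 Preliminaries

### 2.1 Multi-Task Reinforcement Learning

Task $t\in[T]$ is an MDP $(\mathcal X,\mathcal A,P_t,R_t,\gamma)$ with finite $\mathcal A$ and rewards in $[0,1]$. We write $z=(x,a)$ and
$$\mathcal B_tV=R_t+\gamma P_tV,\qquad MQ(x)=\max_aQ(x,a),\qquad \mathcal T_t=\mathcal B_tM .$$
The index $t$ is dropped when a single task is considered. The learner returns deterministic stationary policies $\pi_t$ and incurs the loss
$$\mathcal L=\frac1T\sum_{t=1}^T\|Q_t^*-Q_t^{\pi_t}\|_\infty^2 .$$
This dominates the $L_2(\mu)$ loss of [6] for every distribution $\mu$.

We write $[f]_\rho$ for the truncation of $f$ to $[-\rho,\rho]$. A matrix $W\in\mathbb R^{d\times T}$ has columns $w_t$, the matrix $W_S$ keeps the rows in $S$, and $\|W\|_{2,1}$ is the sum of the Euclidean norms of the rows. Minkowski's inequality gives
$$\textstyle\sum_t\|w_t\|_1^2\le\|W\|_{2,1}^2.\tag{2}$$
The letters $c,C$ denote positive universal constants that may change between occurrences.

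### 2.2 Linear Approximation with a Fixed Design

Let $\psi:\mathcal X\times\mathcal A\to\mathbb R^d$ be known, with $d\ge2s$, and let $\mathcal F_I=\mathrm{span}\{\psi_j:j\in I\}$.

**Assumption 1 (Jointly sparse MDPs).** *There is a set $J$ of size $s$ such that $R_t\in\mathcal F_J$ and $P_tV\in\mathcal F_J$ for every task $t$ and every bounded measurable $V$.*

This is the sparse linear MDP of [11] with a common support, and it is the model of [6]. There, $\psi(x,a)=e_a\otimes\phi(x)$ includes a constant feature, and the coordinates of $\mathbb E[\psi(y,\pi(y))\mid z]$ lie in $\mathcal F_J$ for every policy $\pi$. A policy that plays its first action exactly on a given set yields Assumption 1 for the indicator of that set, and uniform limits give all bounded $V$.

**Assumption 2 (Sparse eigenvalues).** *Each task has three blocks of $n$ fixed pairs $z_i$, with repetitions allowed. For each pair we observe $R_t(z_i)$ and a next state $y_i\sim P_t(\cdot|z_i)$, and all next states are independent. For every block and every $|I|\le2s$,*
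$$\frac1n\sum_i\psi_I(z_i)\psi_I(z_i)^{\mathsf T}\succeq\kappa^2\,\mathrm{Id},\qquad \sup_z\|\psi_I(z)\|_2\le L .$$

The learner knows $s$, $\kappa$ and $L$. We set
$$\sigma=L/\kappa,\qquad \ell=\log(8|\mathcal A|\sigma^2),\qquad b=H\sigma/\sqrt n .$$
Taking traces shows that $\sigma^2\ge s$. If $|\psi_j|\le1$, we may take $L^2=2s$.

Suppose a list of pairs has Gram matrix $G=\sum_i\psi_I(z_i)\psi_I(z_i)^{\mathsf T}\succeq\lambda\,\mathrm{Id}$, with $|I|\le 2s$. The least-squares fit in $\mathcal F_I$ of targets $v_i$ is $z\mapsto\sum_ic_i(z)v_i$, where $c_i(z)=\psi_I(z)^{\mathsf T}G^{-1}\psi_I(z_i)$. These weights satisfy
$$\sum_ic_i(z)f(z_i)=f(z)\quad(f\in\mathcal F_I),\qquad \sum_ic_i(z)^2\le\frac{L^2}\lambda,\qquad|c_i(z)|\le\frac{L^2}\lambda.\tag{3}$$

A random variable $Z$ *has scale* $\beta$ if $(\mathbb E|Z|^p)^{1/p}\le\beta\sqrt p$ for all $p\ge\ell$. A random function has scale $\beta$ if its value at each fixed point does. A tail bound $\mathbb P(|Z|\ge u)\le2e^{-u^2/(4\beta^2)}$ implies scale $C\beta$.

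**Lemma 1.** *If $Z_1,\dots,Z_T$ are independent with scale $\beta$, then $\frac1T\sum_tZ_t^2\le C\beta^2(\ell+x/T)$ with probability at least $1-e^{-x}$.*

*Proof.* Markov's inequality with $p=\ell+u$ gives $\mathbb P(Z_t^2>e^2\beta^2(\ell+u))\le e^{-u}$. Thus $Z_t^2/(e\beta)^2-\ell$ is stochastically dominated by a standard exponential variable. A sum of $T$ independent such variables exceeds $2T+2x$ with probability at most $2^Te^{-T-x}\le e^{-x}$. □

## 3 Truncated Fitted Q-Iteration with a Known Support

We measure errors only at states that a transition can reach, using the seminorm
$$\|f\|_P=\sup_z\,(PM|f|)(z)\le\|f\|_\infty .$$
Part (i) below is a version of the standard Bellman residual bound (see [22]). Part (ii) is a form of the coverability of linear MDPs (see [21]).

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\nu=\frac1n\sum_iP(\cdot|z_i)$ for any one of the blocks.*

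*(i) If $\pi$ is greedy for a bounded $Q$, then $\|Q^*-Q^\pi\|_\infty\le2H\|Q-\mathcal TQ\|_P$.*

*(ii) For bounded $g\ge0$ and every $z$, we have $Pg(z)\le\sigma^2\int g\,d\nu$.*

*(iii) Let $f$ be a bounded random function with scale $\beta$. For any fixed distribution $\nu'$ on $\mathcal X$, the norm $\|M|f|\|_{L_\ell(\nu')}$ has scale $e\beta$. Moreover, $\|f\|_P$ has scale $e^2\beta$.*

*Proof.* (i) For both $Q'=Q^*$ and $Q'=Q^\pi$,
$$\|Q'-\mathcal TQ\|_\infty\le\gamma\|Q'-Q\|_P\le\gamma\|Q'-\mathcal TQ\|_\infty+\gamma\|Q-\mathcal TQ\|_P .$$
Rearrange and add the two inequalities.

(ii) By (3) with $I=J$, we have $Pg(z)=\sum_ic_i(z)Pg(z_i)$ with $|c_i(z)|\le\sigma^2/n$.

(iii) For $p\ge\ell$, Jensen's inequality gives
$$\mathbb E\|M|f|\|^p_{L_\ell(\nu')}\le\int\sum_a\mathbb E|f(x,a)|^p\,d\nu'(x)\le|\mathcal A|(\beta\sqrt p)^p,$$
and $|\mathcal A|^{1/p}\le e$. For $g=M|f|$, part (ii) gives $Pg\le(Pg^\ell)^{1/\ell}\le\sigma^{2/\ell}\|g\|_{L_\ell(\nu)}$, and $\sigma^{2/\ell}\le e$. □

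It therefore suffices to control the Bellman residual at each fixed point. We do so by truncating the steps of value iteration and estimating only their increments. Both devices come from the tabular algorithm of Jin, Karmarkar, Sidford and Wang [13].

**Lemma 3.** *Suppose $\|M\mathcal BV_0-V_0\|_\infty\le\rho$. Given bounded functions $U_0,\dots,U_m$, define*
$$V_{k+1}=V_k+[MU_k-V_k]_{\rho\gamma^k},\qquad E=\max_{k\le m}|U_k-\mathcal BV_k|.\tag{4}$$
*Then $|M\mathcal BV_m-V_m|\le\rho\gamma^m+ME$ pointwise. Every $Q$ with $|Q-\mathcal BV_m|\le E$ satisfies*
$$|Q-\mathcal TQ|\le E+\rho\gamma^m+2\|E\|_P .$$

*Proof.* We show by induction that $|M\mathcal BV_k-V_k|\le\rho\gamma^k+ME$. The case $k=0$ is the hypothesis. The value $V_{k+1}(x)$ is the projection of $MU_k(x)$ onto the interval $V_k(x)\pm\rho\gamma^k$. The number $M\mathcal BV_k(x)$ is within $ME(x)$ of both $MU_k(x)$ and this interval, so it is within $ME(x)$ of $V_{k+1}(x)$. Contraction gives $|M\mathcal BV_{k+1}-M\mathcal BV_k|\le\rho\gamma^{k+1}$, which completes the induction.

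For the second claim, $|MQ-V_m|\le\rho\gamma^m+2ME$ and $|Q-\mathcal TQ|\le E+P|V_m-MQ|$. □

Let $q_k=\gamma^k/H$, and let $m$ be the number of integers $k\ge0$ with $q_kn\ge8\sigma^2\log(4sH)$.

> **Algorithm 1 (T-FQI).** Input: the first block of one task and a set $I$ of size $s$.
> 1. Without looking at the next states, choose disjoint batches $\mathcal D_0,\dots,\mathcal D_{m-1}$ such that the Gram matrix of $\mathcal D_k$ on $I$ is at least $(q_kn\kappa^2/2)\,\mathrm{Id}$.
> 2. Set $V_0=0$, and let $U_0$ be the least-squares fit of the rewards in $\mathcal F_I$.
> 3. For $k<m$, define $V_{k+1}$ by (4) with $\rho=1$. Obtain $U_{k+1}$ by adding to $U_k$ the least-squares fit in $\mathcal F_I$ of the targets $\gamma(V_{k+1}-V_k)(y_i)$, $i\in\mathcal D_k$.
> 4. Return $\widehat Q^I=[U_m]_H$.

**Theorem 1 (T-FQI).** *Under Assumptions 1 and 2, Step 1 is feasible for every $I$, and $\widehat Q^J-\mathcal T\widehat Q^J$ has scale $Cb$.*

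**Remark (known support).** By Lemmas 1 and 2, the greedy policy for $\widehat Q^J$ has squared loss $O(H^4\sigma^2\ell/n)$. This is the benchmark for the multi-task problem.

*Proof.* Assign each sample independently to batch $k$ with probability $q_k$. We use the matrix Chernoff bound [19]. Consider a sum of independent positive semidefinite $s\times s$ matrices of norm at most $L^2$, whose mean is at least $\lambda\,\mathrm{Id}$. Its smallest eigenvalue is below $\lambda/2$ with probability at most $se^{-\lambda/(8L^2)}$.

Since $\gamma^{-j}\ge1+j/H$, batch $m-1-j$ violates Step 1 with probability at most $e^{-j/H}/(4H)$. These probabilities sum to at most $1/2$, so suitable batches exist.

Now take $I=J$. By (3), $U_0=R$ and
$$(U_k-\mathcal BV_k)(z)=\gamma\sum_{j<k}\sum_{i\in\mathcal D_j}c_i(z)\big((V_{j+1}-V_j)(y_i)-P(V_{j+1}-V_j)(z_i)\big),$$
where each $c_i$ is computed within its batch. The function $V_{j+1}-V_j$ is bounded by $\gamma^j$ and depends only on earlier batches. The sum is therefore a martingale. The squared half-ranges of its increments add up to at most
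$$\sum_j\gamma^{2j}\frac{2\sigma^2}{q_jn}\le2b^2 .$$
The maximal Azuma–Hoeffding inequality gives $\mathbb P(E(z)\ge u)\le2e^{-u^2/(4b^2)}$. Hence $E$ has scale $Cb$, and so does $\|E\|_P$ by Lemma 2(iii).

By Lemma 3, it remains to check that $\gamma^m\le8b\sqrt\ell$. This is immediate if $b\sqrt\ell\ge1$. Otherwise, the definition of $m$ and the inequality $\log(4sH)\le H\ell$ give
$$\gamma^m<8H\sigma^2\log(4sH)/n\le8b^2\ell\le8b\sqrt\ell.\qquad\square$$

## 4 Fitted Q-Iteration with Pairwise Selection

### 4.1 The Algorithm

We compute one candidate per support and select among the candidates by their Bellman residuals. A regression on $I\cup I'$ is unbiased if either set equals $J$. The candidate $J$ therefore passes the test against every challenger, while any candidate with a large residual fails against the challenger $J$. Pairwise comparisons of this kind go back to [10] and were used for value functions in [23].

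The seminorm $\|\cdot\|_{P_t}$ is unknown. We replace it by an average over the next states of the third block,
$$\|f\|_{n,t}=\Big(\frac1n\sum_i\max_a|f(y_i,a)|^\ell\Big)^{1/\ell}.$$

> **Algorithm 2 (PS-FQI).** The sets $I,I'$ range over subsets of $[d]$ of size $s$.
> 1. For every $t$ and $I$, compute $\widehat Q_t^I$ by Algorithm 1.
> 2. For every $t,I,I'$, let $F_t^{I,I'}$ be the least-squares fit in $\mathcal F_{I\cup I'}$ of the targets $R_t(z_i)+\gamma M\widehat Q_t^I(y_i)$ on the second block. Set $\widehat\Gamma_t^{I,I'}=\widehat Q_t^I-[F_t^{I,I'}]_H$.
> 3. Let $\hat I$ minimize $S(I)=\max_{I'}\frac1T\sum_t\|\widehat\Gamma_t^{I,I'}\|_{n,t}^2$.
> 4. Return the greedy policies of $\widehat Q_t^{\hat I}$.

### 4.2 Theoretical Analysis

**Theorem 2 (PS-FQI).** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal L\le C\,\frac{H^4L^2}{\kappa^2n}\Big(\ell+\frac{s\log(ed/s)+\log(1/\delta)}{T}\Big).\tag{5}$$

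**Remark 1 (comparison with GL-FQI).** The restricted eigenvalue condition of [6], applied to matrices with one nonzero column, implies the eigenvalue condition in Assumption 2. Any $K\ge3$ sweeps over the design form three blocks with $n\ge N/5$. Thus (5) applies to the same data as (1), and it improves on (1) as follows.

- As $T\to\infty$, the factor $s$ is replaced by the logarithm $\ell$.
- The cost of finding the support decays as $1/T$ instead of $1/\sqrt T$.
- The factor $KH^6$ becomes $H^4$ and the term $\gamma^K$ disappears. For long horizons (1) needs $K\gtrsim H$, so this saves a factor of order at least $H^3$.
- The factor $\kappa^{-4}$ becomes $\kappa^{-2}$, and the confidence level is arbitrary.

**Remark 2 (assumptions).** Theorem 2 needs no minimum signal strength, task diversity or minimum sample size. In [6], $L$ bounds the whole feature vector, which forces $L^2\ge d\kappa^2$. Here it bounds only $2s$ coordinates, and $|\psi_j|\le1$ gives the rate in the abstract. The price is a search over $\binom ds^2$ pairs, which we examine in Section 6.

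The proof requires a comparison of the two seminorms that holds for every $n$.

**Lemma 4.** *For a fixed $f$ with $|f|\le2H$, the variable $(\|f\|_{P_t}-2e\|f\|_{n,t})_+$ has scale $4b$.*

*Proof of Theorem 2.* Define the true residuals and their estimation errors by
$$\Gamma_t^I=\widehat Q_t^I-\mathcal T_t\widehat Q_t^I,\qquad \eta_t^{I,I'}=\widehat\Gamma_t^{I,I'}-\Gamma_t^I=\mathcal T_t\widehat Q_t^I-[F_t^{I,I'}]_H .$$
Suppose $J\subseteq I\cup I'$ and condition on the first block. By (3), $F_t^{I,I'}(z)$ has mean $\mathcal T_t\widehat Q_t^I(z)\in[-H,H]$, so truncation can only reduce its error. Hoeffding's inequality and $\sum_ic_i(z)^2\le\sigma^2/n$ show that $\eta_t^{I,I'}$ has scale $Cb$.

For each fixed $I$, consider the three variables
$$\|\widehat\Gamma_t^{J,I}\|_{n,t},\qquad\|\eta_t^{I,J}\|_{P_t},\qquad\zeta_t^I=\big(\|\widehat\Gamma_t^{I,J}\|_{P_t}-2e\|\widehat\Gamma_t^{I,J}\|_{n,t}\big)_+ .$$
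Each has scale $Cb$:

- The function $\widehat\Gamma_t^{J,I}=\Gamma_t^J+\eta_t^{J,I}$ has scale $Cb$ by Theorem 1 and is independent of the third block. Apply Lemma 2(iii) conditionally on that block.
- For the second variable, apply Lemma 2(iii) directly.
- For the third, apply Lemma 4 conditionally on the first two blocks.

For fixed $I$, each variable depends only on the data of task $t$, so Lemma 1 applies. Take $x=\log(3\binom ds/\delta)$ and a union bound. With probability at least $1-\delta$, for every $I$, the mean square over tasks of each of the three variables is at most
$$\varepsilon^2=Cb^2(\ell+x/T).$$
On this event $S(\hat I)\le S(J)\le\varepsilon^2$. Moreover,
$$\|\Gamma_t^{\hat I}\|_{P_t}\le2e\|\widehat\Gamma_t^{\hat I,J}\|_{n,t}+\zeta_t^{\hat I}+\|\eta_t^{\hat I,J}\|_{P_t}.$$
The root mean square over tasks of the right side is at most $(2e+2)\varepsilon$. Lemma 2(i) gives $\mathcal L\le CH^2\varepsilon^2$, which is (5). □

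*Proof of Lemma 4.* Let $g=M|f|$ and $\tau=\|f\|_P/2\le H$. We may assume $\tau>0$. Lemma 2(ii), applied to the third block, gives
$$2\tau\le\tau+\sigma^2\int(g-\tau)_+\,d\nu .$$
The independent variables $(g(y_i)-\tau)_+\in[0,2H]$ therefore have total mean at least $n\tau/\sigma^2$. By the multiplicative Chernoff bound, their average is at least $\tau/(2\sigma^2)$, except with probability at most
$$e^{-n\tau/(16\sigma^2H)}\le e^{-\tau^2/(16b^2)} .$$
Outside this exceptional event, the inequality $(g-\tau)_+\le g^\ell/\tau^{\ell-1}$ gives $\|f\|_{n,t}\ge\tau(2\sigma^2)^{-1/\ell}\ge\tau/e$, so the variable in the lemma is zero. It is always at most $2\tau$. Its $L_p$ norm is therefore at most $2\tau e^{-\tau^2/(16pb^2)}\le4b\sqrt p$. □

## 5 A Minimax Lower Bound

**Theorem 3 (Lower bound).** *Let $\gamma\ge1/2$, $0<\kappa\le1/4$, $s\ge32$ and $T\ge1$. Let $d\ge s^3$ be even, and let $n\ge Cs\log d$ be a multiple of four. For every algorithm there is an instance satisfying Assumptions 1 and 2, with two actions and features $\psi(x,a)=e_a\otimes\phi(x)\in[-1,1]^d$, on which*
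$$\mathbb E\mathcal L\ge c\min\Big\{H^2,\ \frac{H^4s}{\kappa^2n}\Big(\min\{H,\log s\}+\frac{s\log d}T\Big)\Big\}.$$
*The same holds for the $L_2(\mu)$ loss with a known point mass $\mu$.*

**Remark (tightness).** Here $L^2=2s$ and $\ell=\log(32s/\kappa^2)$. Since $\mathcal L\le H^2$ always holds, Theorems 2 and 3 match up to the factor $\ell$. They match up to a universal constant if $T\le s\log d/\ell$. They also do so for every $T$ if $H\ge\log s$ and $\kappa\ge1/s$. In that case the minimax risk is
$$\Theta\Big(\min\Big\{H^2,\ \frac{H^4}{\kappa^2n}\Big(s\log s+\frac{s^2\log d}T\Big)\Big\}\Big).$$

The construction combines slowly exiting states, as in [2, 9], with the sparse prior used for linear functionals in [7].

*Proof.* **The tasks.** Fix an integer $1\le h\le H$ with $B=2^h\le s/16$. Let $s_0$ be the largest power of two not exceeding $s/4$, and put $d'=d/2-4B$ and $\omega=4\kappa$.

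There are $4B$ *base states*: a start state, a complete binary tree with $B$ leaves, a coin state, absorbing states good and bad, and absorbing padding states. Their kernel $p$ is as follows.

- The start state leads to the root, and action $a$ at an internal node leads to its $a$-th child.
- The coin state leads to good or bad with equal probability.
- A leaf $v$ returns to itself with probability $\gamma$. It leads to good or bad with probabilities $(1-\gamma)/2\pm\beta_v$.

A state of the MDP is a pair $(y,\chi)$, where $y$ is a base state and $\chi\in[-1,1]^{d'}$. A transition to $y$ always lands at $(y,\chi_y)$, where $\chi_y=0$ unless $y$ is a leaf. The other states are the copies $(y,0)$ and the *probes* $(\text{coin},\omega\xi)$ with $\xi\in\{\pm1\}^{d'}$. The task with parameter $\theta\in\mathbb R^{d'}$ has reward $\mathbf 1\{y=\text{good}\}$ and kernel
$$P_\theta(\cdot\mid(y,\chi),a)=p(\cdot\mid y,a)+\chi^{\mathsf T}\theta\,(\delta_{\rm good}-\delta_{\rm bad}).$$
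We call $\vartheta_v=\beta_v+\chi_v^{\mathsf T}\theta$ the *drift* of leaf $v$. In all cases below, $\|\theta\|_1$, $\beta_v$ and $\vartheta_v$ lie in $[0,1/(2H)]$, so the kernel is valid.

Let $\phi(y,\chi)=(\mathsf h_y,\chi)$, where the $\mathsf h_y$ are the rows of a Hadamard matrix of order $4B$. Every function of $y$ is linear in $\mathsf h_y$. Since $2(4B+s_0)\le s$, Assumption 1 holds whenever the parameters $\theta_t$ are supported on a common set of size $s_0$.

The value of leaf $v$ is $\gamma H^2((1-\gamma)/2+\vartheta_v)/(1+\gamma)$. If a policy reaches a leaf whose drift is $\Delta$ below the largest, its loss at the start state is at least
$$\gamma^{h+2}H^2\Delta/2\ge H^2\Delta/32,\tag{6}$$
because $\gamma^H\ge1/4$.

**The design.** For each block and each action, spread $n/4$ samples as evenly as possible over the states $(y,0)$. Place another $n/4$ at probes with independent uniform $\xi_i$.

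Consider a $2s$-sparse weight vector $(w_0,w_1)$ for one action. Each state $(y,0)$ receives at least $n/(32B)$ samples, so these states contribute at least $\|w_0\|_2^2/8$ to the normalized quadratic form.

Up to independent row signs, the matrix with rows $(1,\xi_i)$ has independent sign entries. By the restricted isometry property [3], its normalized Gram matrix has all $(2s+1)$-sparse eigenvalues at least $1/2$, except with probability $2e^{-cn}$. The probes then contribute at least $\omega^2\|w_1\|_2^2/8$. Thus, if at most $s\log d$ independent designs are drawn, Assumption 2 holds for all of them with probability at least $0.95$.

Only the $3n/2$ probes of a task carry information about $\theta$. A probe with outcome $\pm1$ has likelihood ratio $1\pm2\omega\xi^{\mathsf T}\theta$ relative to $\theta=0$. Let $\Lambda_\theta$ be the product of these ratios. Averaging over outcomes and the design gives
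$$\mathbb E_0[\Lambda_\theta\Lambda_{\theta'}]=(1+4\omega^2\theta^{\mathsf T}\theta')^{3n/2}\le\exp(6n\omega^2\theta^{\mathsf T}\theta').\tag{7}$$

**The first term.** Use one design for all tasks and take $h=\lfloor\min\{H,\log_2(s/16)\}\rfloor$. Let $\beta_v=0$. Let the $\chi_v$ be distinct rows of a Hadamard matrix of order $s_0$, padded with zeros. Draw independent uniform leaves $v_t$ and put
$$\theta_t=u\chi_{v_t},\qquad u^2=\min\Big\{\frac{\log B}{12n\omega^2s_0},\frac1{(2Hs_0)^2}\Big\}.$$
Leaf $v_t$ is better than every other leaf by $\Delta=us_0$. By (7), $\mathbb E_0\Lambda^2_{u\chi_v}\le\sqrt B$.

Given the design, the other tasks carry no information about $v_t$. If $\hat v_t$ is the leaf reached by $\pi_t$, two applications of Cauchy–Schwarz give
$$\mathbb P(\hat v_t=v_t)\le\frac1B\sum_vB^{1/4}\,\mathbb P_0(\hat v_t=v)^{1/2}\le B^{-1/4}<0.85 .$$

**The second term.** We may assume $T\le s\log d$, since otherwise the first term dominates. Use independent designs and $h=1$. Give the two leaves the parameters
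$$(\chi_1,\beta_1)=(\mathbf 1,0),\qquad(\chi_2,\beta_2)=(0,us_0/2).\tag{8}$$
Form $s_0$ disjoint groups of $q=\lfloor d'/s_0\rfloor$ coordinates, and let $S$ contain one uniform coordinate from each group. With probability $1/2$ all tasks have $\theta=0$. Otherwise all have $\theta=u\mathbf 1_S$, where
$$u^2=\min\Big\{\frac{\log d}{18nT\omega^2},\frac1{(2Hs_0)^2}\Big\}.$$
The two hypotheses have opposite best leaves, each with $\Delta=us_0/2$.

Let $S'$ be an independent copy of $S$. By (7), the second moment of the likelihood ratio of the mixture is at most
$$\mathbb E\,d^{|S\cap S'|/3}\le\exp(s_0d^{1/3}/q)\le e^{1/2},$$
since $q/(2s_0)\ge d/s^2\ge d^{1/3}$. The total variation distance between the hypotheses is therefore at most $\frac12(e^{1/2}-1)^{1/2}<0.41$. Each policy chooses the wrong leaf with probability at least $0.29$.

**Conclusion.** In both constructions the expected fraction of tasks with a wrong leaf is at least $0.15$. Designs that violate Assumption 2 account for at most $0.05$. Hence some valid design and some parameters give an expected fraction of at least $0.1$. By (6), $\mathbb E\mathcal L\ge cH^4\Delta^2$. Taking the larger of the two values of $\Delta$ proves the theorem. □

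## 6 Debiased Group-LASSO Fitted Q-Iteration

We now return to the sampling scheme of [6], in which a list of $n_0$ pairs per task is swept $K$ times. Assume $|\psi_j|\le1$, and let $X_t$ have rows $\psi(z_i)^{\mathsf T}/\sqrt{n_0}$. Its columns $X_{t,j}$ have norm at most one. We use the design condition of [6].

**Assumption 3 (Multi-task restricted eigenvalues).** *If $|S|\le2s$ and $\|\Delta_{S^c}\|_{2,1}\le3\|\Delta_S\|_{2,1}$, then $\sum_t\|X_t\Delta_t\|_2^2\ge\kappa^2\|\Delta_S\|_F^2$.*

In Sections 6.1 and 6.2 we fix $\delta\le1/2$ and write
$$m=\lfloor K/8\rfloor,\qquad n=n_0m,\qquad\alpha=s/\kappa^2,\qquad\sigma^2=2\alpha,\qquad\varepsilon_n=CH\alpha\sqrt{\log(dT/\delta)/n}.$$

### 6.1 The Algorithm

The Group-LASSO minimizes $\frac12\sum_t\|Y_t-X_tw_t\|_2^2+\lambda\|W\|_{2,1}$, where $Y_t$ is the vector of targets divided by $\sqrt{n_0}$. The LASSO is the case of one task.

A *pass* with input $(V_0,U_0,\rho)$ runs the recursion (4) for $m$ steps on a single task. Step $k$ takes $m_k=\lceil m\gamma^k/H\rceil$ fresh sweeps. At each design point it averages $\gamma(V_{k+1}-V_k)$ over the sampled next states and adds the result to a running sum. Then $U_{k+1}$ is $U_0$ plus the LASSO fit of the running sums, with $\lambda=\rho\varepsilon_n/(12\alpha)$. A pass uses at most $2m$ sweeps.

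> **Algorithm 3 (DGL-FQI).**
> 1. For each task, run a pass with $V_0=0$ and $\rho=1$, where $U_0$ is the LASSO fit of the rewards with the same $\lambda$. Call the final value function $V_t^\circ$.
> 2. Take four fresh groups of $m$ sweeps. In each group, average the targets $R_t(z_i)+\gamma V_t^\circ(y_i)$ at each design point. Fit the first group by the Group-LASSO with $\lambda=CH\sqrt{(T+\log(d/\delta))/n}$, obtaining $\widehat W$.
> 3. In the *plain* version, set $U_t^\circ=\psi^{\mathsf T}\widehat w_t$. In the *debiased* version, let $\overline W$ keep the $s$ largest rows of $\widehat W$, and subtract its predictions from the other three groups. Select a set $\hat J$ from the second and third groups by Lemma 6 below. Let $U_t^\circ$ be $\psi^{\mathsf T}\overline w_t$ plus the least-squares fit of the fourth group in $\mathcal F_{\hat J}$.
> 4. For each task, run a pass with input $(V_t^\circ,U_t^\circ,3\varepsilon_n)$ and return the greedy policy of $U_m$.

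### 6.2 Theoretical Analysis

**Theorem 4 (DGL-FQI).** *Let Assumptions 1 and 3 hold, with $m\ge H\log n$ and $n\ge H^2\alpha^3\log^2(dT/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(a) The plain version satisfies*
$$\mathcal L\le C\,\frac{H^4s^2}{\kappa^4n}\Big(1+\frac{\log(d/\delta)}T\Big).$$

*(b) If $T\ge C\alpha^{19}\log(d/\delta)$, the debiased version satisfies*
$$\mathcal L\le C\,\frac{H^4s\,\ell}{\kappa^2n}.$$

*Both versions solve polynomially many (Group-)LASSO programs and otherwise run in polynomial time.*

**Remark (comparison with PS-FQI).** For constant $\kappa$ and $T\le\log d$, part (a) has the order of the lower bound in Theorem 3. Part (b) reaches the rate of an algorithm that is told $J$. The exponent 19 has not been optimized, so part (b) is a qualitative result. Theorem 5 indicates that the exponent of $s$ cannot be smaller than 2.

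We use two regression lemmas. The first is standard [16], and the second is proved in Appendix A.

**Lemma 5.** *Let Assumption 3 hold and let $Y_t=X_tw_t+\epsilon_t$, with $W$ supported on the rows $J$. If $\lambda\ge2\max_j(\sum_t\langle X_{t,j},\epsilon_t\rangle^2)^{1/2}$, the Group-LASSO satisfies $\|\widehat W-W\|_{2,1}\le12\alpha\lambda$. The same holds for the LASSO on one task.*

*Proof.* For $\Delta=\widehat W-W$, optimality gives
$$\textstyle\sum_t\|X_t\Delta_t\|_2^2+\lambda\|\Delta_{J^c}\|_{2,1}\le3\lambda\|\Delta_J\|_{2,1}.$$
Assumption 3 then gives $\|\Delta_J\|_{2,1}^2/\alpha\le3\lambda\|\Delta_J\|_{2,1}$. Finally, $\|\Delta\|_{2,1}\le4\|\Delta_J\|_{2,1}$. □

**Lemma 6.** *Let Assumption 3 hold and let $0<\beta\le1/4$ be known. Suppose $W$ has at most $2s$ nonzero rows and $\|W\|_{2,1}\le\sqrt T/(4\beta)$. We observe two independent copies of $(X_tw_t+\epsilon_t)_t$, whose noise entries are independent, centered and 1-sub-Gaussian. If $T\ge C\alpha^7\beta^{-12}\log(d/\delta)$, one can compute in polynomial time a set $\hat J$ of size $2s$ such that $\|W_{\hat J^c}\|_{2,1}\le\sqrt T$ with probability at least $1-\delta/5$.*

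*Proof of Theorem 4.* We use at most five events, each of probability at least $1-\delta/5$.

**The passes.** Fix a task and a feature. The correlation of $X_{t,j}$ with the normalized noise in the running sum is a martingale. Its squared half-ranges add up to at most
$$\sum_k\frac{\rho^2\gamma^{2k}}{n_0m_k}\le\frac{\rho^2H^2}n .$$
Apply the maximal Azuma–Hoeffding inequality, a union bound over the $dT$ pairs $(j,t)$, and Lemma 5. With probability at least $1-\delta/5$, every task and step of the pass satisfies $\|U_k-U_0-\gamma P(V_k-V_0)\|_\infty\le\rho\varepsilon_n$. Hence
$$E\le|U_0-\mathcal BV_0|+\rho\varepsilon_n .$$

In the first pass, Lemma 5 gives $|U_0-R|\le\varepsilon_n$. Also $\gamma^m\le1/n\le\varepsilon_n$. Lemma 3 gives $\|M\mathcal BV^\circ-V^\circ\|_\infty\le3\varepsilon_n$, and truncation ensures $|V^\circ|\le H$. Lemma 3 therefore applies to the second pass and yields
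$$\|U_m-\mathcal TU_m\|_P\le3\|U^\circ-\mathcal BV^\circ\|_P+12\varepsilon_n^2 .$$
The condition on $n$ gives $\varepsilon_n^4\le CH^2\alpha/n$. By Lemma 2(i),
$$\mathcal L\le\frac{CH^2}T\sum_t\|U_t^\circ-\mathcal B_tV_t^\circ\|_{P_t}^2+\frac{CH^4\alpha}n.\tag{9}$$

**Part (a).** Condition on Step 1. Write $\mathcal B_tV_t^\circ=\psi^{\mathsf T}w_t^\circ$, with $W^\circ$ supported on $J$, and put $\varsigma=H/\sqrt n$. Each group in Step 2 has the form $X_tw_t^\circ+\varsigma\epsilon_t$, with independent centered 1-sub-Gaussian noise entries. Bernstein's inequality and a union bound give
$$\max_j\sum_t\langle X_{t,j},\epsilon_t\rangle^2\le C(T+\log(d/\delta)).$$
By Lemma 5,
$$\|\widehat W-W^\circ\|_{2,1}\le C\alpha\varsigma\sqrt{T+\log(d/\delta)}.\tag{10}$$
Since $\|\psi^{\mathsf T}w\|_{P_t}\le\|w\|_1$, part (a) follows from (2) and (9).

**Part (b).** The matrix $\overline W$ is a best $s$-row approximation of $\widehat W$. Hence $\|W^\circ-\overline W\|_{2,1}\le2\|W^\circ-\widehat W\|_{2,1}$. By (10), the matrix $W=(W^\circ-\overline W)/\varsigma$ satisfies the hypotheses of Lemma 6 with $\beta=c/\alpha$. Applying that lemma to the residual targets divided by $\varsigma$ gives $\|W_{\hat J^c}\|_{2,1}\le\sqrt T$.

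Condition on the first three groups. The least-squares prediction at $z$ is a linear functional of the normalized targets, with norm at most $\sigma$. The error $U_t^\circ-\mathcal B_tV_t^\circ$ is therefore the sum of two functions:

- a bias, bounded everywhere by $\varsigma(1+\sigma)\|(w_t)_{\hat J^c}\|_1$;
- a noise term with scale $C\varsigma\sigma$, independent across tasks.

By (2), the bias bounds have mean square at most $4\varsigma^2\sigma^2$. By Lemmas 2(iii) and 1, the seminorms of the noise terms have mean square at most $C\varsigma^2\sigma^2\ell$, since $T\ge\log(1/\delta)$. Substituting into (9) proves part (b). □

### 6.3 A Computational Lower Bound

We rely on the following conjecture of Brennan and Bresler [4]. As usual in such reductions, algorithms may use real arithmetic and Gaussian samples.

**Conjecture (Bipartite planted clique).** *Let $d'$ and $T$ be polynomially related, $s_0=o(\sqrt{d'})$ and $T_0=o(\sqrt T)$. No randomized polynomial-time test distinguishes, with error tending to zero, a $d'\times T$ matrix of fair bits from one in which a uniformly random $s_0\times T_0$ submatrix has been set to one.*

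**Theorem 5 (Computational gap).** *Assume the conjecture. Fix $\gamma\ge1/2$, $\kappa\le1/4$, $\tau>0$ and $0<\epsilon<1/2$. Let $d=2s^3$ and $T=\lceil s^\tau\rceil$, and let the block size $n$ be the least power of two above $s^{7+2\tau}$. No polynomial-time algorithm with efficiently evaluable policies achieves, for all large $s$,*
$$\mathbb E\mathcal L\le\frac{H^4s^2}{\kappa^2n\,T^{1/2+\epsilon}}$$
*on all two-action instances that satisfy Assumptions 1–3 with $|\psi_j|\le1$.*

**Remark (the role of $\sqrt T$).** For $\tau<2$ and small $\epsilon$, this threshold exceeds the rate of Theorem 2 by a power of $s$. Under the conjecture, the search in PS-FQI therefore cannot in general be replaced by an efficient procedure. A term of order nearly $s^2/\sqrt T$ is statistically unnecessary but computationally unavoidable.

*Proof.* We use the tasks (8), with a value of $u$ chosen below. Take a design as in Section 5, of size a power of two of order $d$, whose probes form $d'$ nonconstant columns of a Sylvester–Hadamard matrix. Repeat it to fill each block. Its full normalized Gram matrix is at least $\kappa^2\,\mathrm{Id}$, so Assumptions 2 and 3 hold. The matrix $\Xi$ of all $n'=3n/2$ probe vectors of a task satisfies $\Xi^{\mathsf T}\Xi=n'\,\mathrm{Id}$.

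First we turn the bits into Gaussians by the rejection method of [18, 5]. Let $\mu_0=1/\log d$, and let $\varphi_v$ be the density of $\mathcal N(v,1)$. Replace each one by a draw from $\varphi_{\mu_0}$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_{\mu_0})_+$. The negative part of $2\varphi_0-\varphi_{\mu_0}$ has mass at most $e^{-c\log^2d}$.

Suppose a submatrix with row set $S$ is planted. Up to total variation $o(1)$, and given the planted sets, the resulting columns $g_t$ are independent Gaussians with identity covariance. Their mean is $\mu_0\mathbf 1_S$ for planted columns and zero otherwise.

Next draw independent standard Gaussian vectors $g_t'$ and form
$$Y_t=\Xi g_t/\sqrt{n'}+(\mathrm{Id}-\Xi\Xi^{\mathsf T}/n')g_t' .$$
This vector has identity covariance. Send probe $i$ of task $t$ to good if $Y_{t,i}>0$, and to bad otherwise. The probability of good is
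$$\tfrac12+\omega\xi_i^{\mathsf T}\theta_t+O(s^3n^{-3/2}),$$
where $\theta_t=u\mathbf 1_S$ for planted columns, $\theta_t=0$ otherwise, and $u=\mu_0/(\omega\sqrt{2\pi n'})$. For large $s$ we have $us_0\le1/(2H)$. All other samples can be simulated without knowing $\theta_t$. The simulated data are thus within total variation $o(1)+O(Ts^3/\sqrt n)=o(1)$ of data from a valid instance.

Run the supposed algorithm, and let $\mathcal C$ be the set of tasks whose policy chooses the first leaf. Take $T_0=\lceil T^{(1-\epsilon)/2}\rceil$. By (6), each wrong choice has squared loss at least $cH^4s^2/(\kappa^2n\log^2d)$. On the valid instance, the expected number of wrong choices is therefore $O(T^{1/2-\epsilon}\log^2d)=o(T_0)$. With probability $1-o(1)$, the set $\mathcal C$ differs from the planted column set in at most $T_0/10$ places.

Declare the matrix planted if $|\mathcal C|\ge0.9T_0$ and at least $s_0$ rows have ones in at least three quarters of the columns of $\mathcal C$. A planted matrix passes with probability $1-o(1)$. By Hoeffding's inequality and a union bound, a matrix of fair bits passes with probability at most
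$$\sum_{j\ge0.9T_0}T^jd^{s_0}e^{-s_0j/8}=o(1).$$
This contradicts the conjecture. □

## 7 Conclusions

With a fixed design, the loss in jointly sparse MTRL has two parts. Each task pays a nearly linear price in $s$ for estimating its own values, and the tasks share a price $s^2\log d$ for finding the support. Both parts scale as $H^4/(\kappa^2n)$, and both are necessary.

Several questions remain open. The bounds can differ by the factor $\ell$ when $\kappa$ is very small or $H<\log s$. The number of tasks needed to reach the known-support rate efficiently is located only between the conditional exponent 2 and the exponent 19. We have also not treated the low-rank feature-learning model of [6].

## A Proof of Lemma 6

We approximately solve the *noiseless* Group-LASSO in the variational form of [1], using the Frank–Wolfe method with inexact gradients [12]. The gradients are sums over tasks, and the two copies $Y_t,Y_t'$ estimate them without bias.

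### A.1 The Procedure

Put $\lambda=\beta/(6\alpha)$ and $i_*=\lceil32/(\beta\lambda^3)\rceil$. For $u$ in the probability simplex of $\mathbb R^d$, define
$$G_t(u)=(\lambda\,\mathrm{Id}+X_t\,\mathrm{diag}(u)X_t^{\mathsf T})^{-1},\qquad\hat g_j(u)=\sum_t(X_{t,j}^{\mathsf T}G_tY_t)(X_{t,j}^{\mathsf T}G_tY_t').$$
Start from $u^0=e_1$. For $i<i_*$, set
$$u^{i+1}=(1-a_i)u^i+a_ie_{j_i},\qquad a_i=\frac2{i+2},\qquad j_i\in\arg\max_j\hat g_j(u^i).$$
At the final point $u$, compute $\hat r_j=u_j\sqrt{\hat g_j(u)_+}$. Let $\hat J$ contain the indices of the $2s$ largest values.

### A.2 Analysis

Let $r_j$ be the norm of row $j$ of $W$, and let $r=\sum_jr_j$. If $r^2\le T$, every set $\hat J$ works, so assume $r^2>T$. Put $f_t=X_tw_t$. By (2), $\sum_t\|f_t\|_2^2\le r^2$.

**The objective.** The ridge regression identity gives
$$F(u):=\sum_tf_t^{\mathsf T}G_t(u)f_t=\min_{W'}\Big\{\frac1\lambda\sum_t\|X_t(w_t'-w_t)\|_2^2+\sum_j\frac{(r_j')^2}{u_j}\Big\}.\tag{11}$$
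Here $r_j'$ is the norm of row $j$ of $W'$, and this row must vanish if $u_j=0$. The minimizer is $w_t'=\mathrm{diag}(u)X_t^{\mathsf T}G_tf_t$. Its row norms are $r_j'=u_j\sqrt{g_j(u)}$, where
$$g_j(u)=-\partial_jF(u)=\sum_t(X_{t,j}^{\mathsf T}G_tf_t)^2 .$$
Taking $u_j=r_j/r$ and $W'=W$ shows that $\min F\le r^2$.

Along a direction $v$ with $\|v\|_1\le2$, the second derivative of $F$ is $2\sum_tf_t^{\mathsf T}G_tA_tG_tA_tG_tf_t$, where $A_t=X_t\,\mathrm{diag}(v)X_t^{\mathsf T}$. Since $\|A_t\|\le2$ and $\|G_t\|\le1/\lambda$, it lies in $[0,8r^2/\lambda^3]$.

**Gradient errors.** Fix $(u,j)$. The vectors $G_tX_{t,j}$ have norm at most $1/\lambda$. The error $\hat g_j-g_j$ consists of two terms linear in the noise and one bilinear term. Each linear term is sub-Gaussian with parameter $r/\lambda^2$. The bilinear term is a sum of $T$ independent centered variables with sub-exponential norm at most $C/\lambda^2$. For $x\le T$, Bernstein's inequality gives, with probability at least $1-6e^{-x}$,
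$$|\hat g_j-g_j|\le C\lambda^{-2}(r\sqrt x+\sqrt{Tx}+x)\le C\lambda^{-2}r^2\sqrt{x/T}.$$

Each iterate is determined by a sequence of at most $i_*$ indices. The procedure can therefore encounter at most $d^{i_*+2}$ pairs $(u,j)$. Take $x=(i_*+2)\log d+\log(30/\delta)$. The assumption on $T$ gives $T\ge Cx/(\lambda\beta)^4$. Hence, with probability at least $1-\delta/5$, all these errors are at most $\beta^2r^2$. We work on this event.

**Optimization.** Let $h_i=F(u^i)-\min F$. Convexity and the bound on the second derivative give
$$h_{i+1}\le(1-a_i)h_i+2a_i\beta^2r^2+4a_i^2r^2/\lambda^3 .$$
By induction, $h_i\le2\beta^2r^2+16r^2/(\lambda^3(i+2))$ for $i\ge1$. The final point therefore satisfies $F(u)\le(1+\beta)r^2$.

**Recovering the row norms.** Let $W'$ be the minimizer in (11) at the final point, and put $\Delta=W'-W$. Let $S$ be a set of size $2s$ containing the support of $W$, and write $D=\|\Delta_S\|_{2,1}$. Cauchy–Schwarz gives $\sum_j(r_j')^2/u_j\ge\|W'\|_{2,1}^2$, so
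$$\frac1\lambda\sum_t\|X_t\Delta_t\|_2^2+\|W'\|_{2,1}^2\le(1+\beta)r^2 .$$
Together with $\|W'\|_{2,1}\ge r-D+\|\Delta_{S^c}\|_{2,1}$, this yields
$$\|\Delta_{S^c}\|_{2,1}\le D+\beta r/2,\qquad\sum_t\|X_t\Delta_t\|_2^2\le\lambda(\beta r^2+2rD).$$
If $D>\beta r$, Assumption 3 applies and gives $D^2/(2\alpha)\le3\lambda rD$. This means $D\le\beta r$, a contradiction. Thus $D\le\beta r$ and $\|\Delta\|_{2,1}\le\frac52\beta r$.

The gradient bound also gives $\sum_j|\hat r_j-r_j'|\le\sum_ju_j\beta r=\beta r$. Therefore $\sum_j|\hat r_j-r_j|\le4\beta r\le\sqrt T$. Finally, $\hat J$ contains the $2s$ largest values $\hat r_j$, and $r_j=0$ outside $S$, so
$$\|W_{\hat J^c}\|_{2,1}=\sum_{j\in S\setminus\hat J}r_j\le\sum_{j\in S\setminus\hat J}|r_j-\hat r_j|+\sum_{j\in\hat J\setminus S}\hat r_j\le\sum_j|r_j-\hat r_j|\le\sqrt T.\qquad\square$$
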